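# When Gaussian RBF kernel PCA can capture more variance than linear PCA: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** After scaling by the bandwidth, the Gaussian RBF feature map shortens all distances, and its PCA eigenvalues tend to the linear PCA eigenvalues $\mu_1\ge\dots\ge\mu_d>0$ as the bandwidth grows. We ask whether the top $k$ kernel components can nevertheless carry more variance than the top $k$ linear components. We prove that this overshoot is impossible, for every data set with the given linear spectrum and at every bandwidth, if and only if
$$\sum_{l>k}\frac{\mu_l}{2\mu_k-\mu_l}\le 1 .$$
The same criterion holds for Gaussian scale mixtures with a finite second moment. We also find the exact worst-case overshoot of the top eigenvalue in each dimension. There is none in the plane, about $9.7\%$ in $\mathbb R^3$, and a factor asymptotic to $0.2036\ldots d$ in $\mathbb R^d$. When the criterion holds, data eccentricity $\rho$ and standardized bandwidth $\sigma$ bound the relative error in captured variance by $\frac34(\rho/\sigma)^2$. Over all spectra, no bound in terms of $\rho$ and $\sigma$ exists.

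## 1 Introduction

Kernel principal component analysis (kernel PCA) [1] maps data into a reproducing kernel Hilbert space (RKHS) and finds the directions of greatest variance there. Alvarez [2] showed that the Gaussian RKHS representation of a data set, dilated by the bandwidth, is asymptotically isometric to the data set itself. He deduced that the scaled kernel PCA eigenvalues converge to the linear ones. His experiments relate the onset of convergence to the eccentricity $\rho$, the ratio of maximum to median pairwise distance.

This scaling puts the two spectra in the same units, so one can ask which is larger. The scaled feature map is a contraction, and therefore reduces total variance. It also bends the data, which can gather variance from several linear directions into one kernel direction. We determine when the second effect can outweigh the first.

#### Contribution of the present paper

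Theorem 2 characterizes, for each $k$, the linear spectra for which the top $k$ kernel eigenvalues can have a larger sum than the top $k$ linear eigenvalues. It covers all bandwidths and sample sizes, and allows repeated eigenvalues. Theorem 3 bounds the size of the overshoot and gives the optimal constant for the top eigenvalue in every dimension. Theorem 4 combines the criterion with a lower bound in terms of eccentricity. Corollary 3 treats other radial kernels.

#### Related work

The closest work is [2], which builds on the eccentricity measure of [3]. Barthelmé and Usevich [4] obtain large-bandwidth spectral asymptotics for a broad class of uncentered kernel matrices. The spectral results in both papers are limits for a fixed data set. El Karoui [5] approximates kernel matrices by linear ones for high-dimensional random data. The bounds of Braun [6] compare sample kernel eigenvalues with their population limits.

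Williams [7] interprets kernel PCA with radial kernels as metric multidimensional scaling. Bavaud [8] studies the geometry of the associated distance transformations and observes that they make right angles acute. That effect drives the extremal examples for Theorem 3.

Our proofs use the standard power-series feature map (see [9]) and a form of the Schur product majorization of Bapat and Sunder [10]. We know of no earlier criterion for overshoot, or sharp bound on its size.

## 2 Background

### 2.1 Linear and Gaussian kernel PCA

Let $X$ be a data set of $N$ examples that affinely span $\mathbb R^d$. Repetitions are allowed, provided that the median pairwise distance $d_X$ is positive. We write $\mathbb E$ for the average over examples $x\in X$, or over independent pairs $x,x'$. The $l$-th coordinate of $x$ is $x_l$. We choose coordinates so that
$$\mathbb E\,x=0,\qquad \mathbb E\,xx^T=\operatorname{diag}(\mu_1,\dots,\mu_d),\qquad \mu_1\ge\dots\ge\mu_d>0 .$$

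Following [2], put $\sigma_X=d_X\sigma$ and $\rho=\operatorname{diam}(X)/d_X$, and let $K$ be the Gram matrix with entries
$$K(x,x')=\exp\left(-\frac{|x-x'|^2}{2\sigma_X^2}\right).$$
With $H=I-\frac1N\mathbf 1\mathbf 1^T$, the *scaled kernel PCA eigenvalues* $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\sigma_X^2HKH/N$. They are the principal variances of the feature vectors dilated by $\sigma_X$. For $1\le k\le d$, write
$$S_k=\mu_1+\dots+\mu_k,\qquad \Lambda_k=\lambda_1+\dots+\lambda_k,\qquad S_0=0 .$$

The following result motivates this normalization. Our proofs do not depend on it.

**Theorem 1** (from Theorem 3 of [2]). *For a fixed data set with simple linear eigenvalues, $\lambda_j\to\mu_j$ as $\sigma\to\infty$, for each $j\le d$.*

### 2.2 The Gaussian feature map

Rescaling $X$ multiplies all $\lambda_j$ and $\mu_j$ by the same factor, so we may assume $\sigma_X=1$ when convenient. In these units $\operatorname{diam}(X)=\rho/\sigma$. For each example, put
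$$r=|x|,\qquad w=e^{-r^2/2},\qquad v^2=1-w^2 .$$

A feature map into $\mathcal F=\bigoplus_{n\ge0}(\mathbb R^d)^{\otimes n}$ is $\Phi(x)=w\bigoplus_{n\ge 0} x^{\otimes n}/\sqrt{n!}$. We split off its degree-zero coordinate $w$, which we call the *radial coordinate*:
$$\Phi(x)=(w,y),\qquad y=(wx,\ x\otimes x\otimes\xi),\qquad \xi=w\bigoplus_{n\ge0}\frac{x^{\otimes n}}{\sqrt{(n+2)!}} .$$
Here $y$ lies in $\mathcal H'=\mathbb R^d\oplus(\mathbb R^d\otimes\mathbb R^d\otimes\mathcal F)$. Block operators on $\mathcal H'$ refer to this decomposition.

We have $|y|^2=v^2$ and $r^4|\xi|^2=v^2-r^2w^2$. The inequality $\tanh t\le t$, at $t=r^2/4$ and at $t=r^2/2$, gives respectively
$$(1-w)^2\le \frac{v^2r^2}{4},\qquad r^2|\xi|^2\le\frac{v^2}{2}. \tag{1}$$

### 2.3 Standard tools

The symbol $\preceq$ denotes the positive semi-definite (PSD) order. We use the minimax and interlacing theorems and two further facts from [11]:

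- Entrywise products $A\circ B$ of PSD matrices are PSD.
- The sum of the $k$ largest eigenvalues of a symmetric matrix is its largest trace on a $k$-dimensional subspace (Ky Fan's principle).

We also use the monotone form of l'Hôpital's rule [12]. If $f(0)=g(0)=0$, $g'>0$ on $(0,\infty)$, and $f'/g'$ is monotone there, then $f/g$ is monotone in the same sense.

## 3 Results

We first show that only the radial coordinate can cause overshoot. We then weigh its contribution against the variance lost in the other coordinates. We take $\sigma_X=1$ except where the bandwidth appears explicitly.

### 3.1 Isolating the radial coordinate

**Lemma 1.** *There are $c,s\ge0$ with $c^2+s^2=1$, and an operator $T:\mathcal H'\to\mathbb R^k$ with $TT^*=I$, such that, writing $Ty=(p,q)\in\mathbb R^{k-1}\times\mathbb R$,*
$$\Lambda_k\le\mathbb E\,\mathcal I,\qquad\text{where }\ \mathcal I=|p|^2+\big(c(1-w)+s|q|\big)^2 . \tag{2}$$

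*Proof.* We have $\Lambda_k=\sum_{j\le k}\operatorname{Var}\langle f_j,\Phi(x)\rangle$ for any orthonormal basis $f_1,\dots,f_k$ of a top principal subspace. Since $\mathcal H'$ has codimension one, we can choose $f_1,\dots,f_{k-1}\in\mathcal H'$ and $f_k=(c,sf')$, where $f'\in\mathcal H'$ is a unit vector orthogonal to $f_1,\dots,f_{k-1}$. Let $T$ have rows $f_1,\dots,f_{k-1},f'$. Each variance is at most $\mathbb E\langle f_j,\Phi(x)-\Phi(0)\rangle^2$, and $\Phi(x)-\Phi(0)=(w-1,y)$. $\Box$

The next lemma is the form of [10] that we need.

**Lemma 2.** *Attach to each example a vector $\hat x\in\mathbb R^d$ and a Hilbert space vector $\eta$ with $|\eta|\le1$. Let $z=\hat x\otimes\eta$, and let $\hat\mu_j$ be the eigenvalues of $\mathbb E\,\hat x\hat x^T$. For every finite-rank PSD operator $A$ and every $t\ge0$,*
$$\mathbb E\langle z,Az\rangle\le\|A\|\sum_j(\hat\mu_j-t)_++t\operatorname{tr}A .$$
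*In particular, if $\hat x=x$ and $A$ is an orthogonal projection of rank $j\le d$, then $\mathbb E|Az|^2\le S_j$.*

*Proof.* Let $G$ be the Gram matrix of the $\hat x$, divided by $N$, and let $G'$ be the Gram matrix of the $\eta$. Since $G\preceq(G-tI)_++tI$ and the diagonal entries of $G'$ are at most $1$,
$$G\circ G'\preceq(G-tI)_+\circ G'+tI .$$
The operator $Z=\mathbb E\,zz^*$ has the same nonzero eigenvalues as $G\circ G'$. Hence $\operatorname{tr}(Z-tI)_+\le\sum_j(\hat\mu_j-t)_+$. The first claim now follows from $\operatorname{tr}AZ\le\|A\|\operatorname{tr}(Z-tI)_++t\operatorname{tr}A$. For the second, take $t=\mu_j$. $\Box$

**Corollary 1.** *For every data set and bandwidth, $\lambda_2+\dots+\lambda_{k+1}\le S_k$. In particular, at most one scaled kernel eigenvalue exceeds $\mu_1$.*

*Proof.* We have $y=x\otimes(w,x\otimes\xi)$, and the second factor has norm at most $1$ by Eq. 1. By Lemma 2, the top $k$ principal variances of $y$ sum to at most $S_k$. The covariance of $y$ is the compression of that of $\Phi(x)$ to a hyperplane, so interlacing applies. $\Box$

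### 3.2 A factorization and a scalar inequality

Fix $k$, and let $M$ be the diagonal matrix with entries $M_l=\min\{1,\mu_l/\mu_k\}$. The vectors $M^{-1/2}x$ have principal variances $\mu_1,\dots,\mu_k,\mu_k,\dots,\mu_k$. For each example, put
$$m=\frac{x^TMx}{r^2}\in(0,1],\qquad \nu=\frac{v^2(2-m)}{2}\in[0,1),$$
with $m=1$ if $x=0$.

**Lemma 3.** *There is an operator $C$ on $\mathcal H'$ with $CC^*\preceq M\oplus I$ such that every example satisfies*
$$y=\sqrt{1-\nu}\;Cz,\qquad z=M^{-1/2}x\otimes\eta,\qquad|\eta|\le1 .$$

*Proof.* Let $\eta=(w,\ M^{1/2}x\otimes\xi)/\sqrt{1-\nu}$. By Eq. 1,
$$w^2+mr^2|\xi|^2\le w^2+\tfrac12mv^2=1-\nu,$$
so $|\eta|\le1$.

On symmetric matrices, the map $Y\mapsto M^{-1/2}YM^{1/2}$ does not decrease the Frobenius norm. This classical fact follows from $M_i/M_j+M_j/M_i\ge2$. The inverse of this map, extended by zero on the orthogonal complement of its range, is a contraction $J$ with
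$$J\big(M^{-1/2}x\otimes M^{1/2}x\big)=x\otimes x .$$
Take $C=M^{1/2}\oplus(J\otimes I)$. $\Box$

For $c,s$ as in Lemma 1, define
$$\gamma=\min\Big\{\frac{c^2}{2},\ \frac12-\frac{c^2}{4}\Big\},\qquad\beta=1-\frac{c^2}{2}-\gamma,\qquad\kappa=\frac{s^2}{\beta}.$$
If $c^2\le2/3$, then $\beta=s^2$ and $\kappa=1$. If $c^2\ge2/3$, then $\beta=\gamma$. In both cases $\beta>0$ and
$$0\le\kappa\le1,\qquad\gamma(2-\kappa)=\frac{c^2}{2},\qquad\gamma\le\beta\le1-\gamma . \tag{3}$$

**Lemma 4.** *Let $0\le\nu<1$, and let $\alpha,P,Q,R\ge0$ satisfy*
$$P^2+Q^2\le R^2,\qquad\alpha^2+\gamma\kappa(1-\nu)\le\gamma,\qquad\alpha^2\le\tfrac12c^2\nu .$$
*Then*
$$P^2+(\alpha R+sQ)^2\le\frac{(1-\gamma)P^2+\beta Q^2}{1-\nu}+\gamma R^2 . \tag{4}$$

*Proof.* If $c=0$ or $\nu=0$, then $\alpha=0$, and Eq. 4 follows from $s^2\le\beta$ and $P\le R$. Assume $c,\nu>0$.

If $\nu\ge\gamma$, then $P^2\le(1-\gamma)P^2/(1-\nu)$. By Cauchy–Schwarz,
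$$(\alpha R+sQ)^2\le\Big(\frac{\alpha^2}{\gamma}+\kappa(1-\nu)\Big)\Big(\gamma R^2+\frac{\beta Q^2}{1-\nu}\Big).$$
The first factor is at most $1$, which gives Eq. 4.

If $\nu<\gamma$, subtract $P^2$ from the right side of Eq. 4 and use $P^2\le R^2-Q^2$. The result is at least
$$\frac{\nu(1-\gamma)R^2+(1-c^2/2-\nu)Q^2}{1-\nu}.$$
By Cauchy–Schwarz and $\alpha^2\le c^2\nu/2$, this is at least $(\alpha R+sQ)^2$ provided that
$$\psi(\nu):=(1-\nu)\left[\frac{c^2/2}{1-\gamma}+\frac{s^2}{1-c^2/2-\nu}\right]\le1 .$$
The function $\psi$ is convex on $[0,\gamma]$, because
$$\frac{1-\nu}{1-c^2/2-\nu}=1+\frac{c^2/2}{1-c^2/2-\nu}.$$
At the endpoints, $\gamma\le c^2/2$ and Eq. 3 give
$$\psi(0)\le\frac{c^2/2+s^2}{1-c^2/2}=1,\qquad\psi(\gamma)=\kappa+2\gamma(1-\kappa)\le1 .\qquad\Box$$

### 3.3 The overshoot criterion

**Definition 1.** Kernel PCA *overshoots at rank $k$* if $\Lambda_k>S_k$. The *tail index* of a linear spectrum at rank $k$ is
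$$\Theta_k=\sum_{l>k}\frac{\mu_l}{2\mu_k-\mu_l}.$$

**Theorem 2.** *Fix $\mu_1\ge\dots\ge\mu_d>0$ and $1\le k\le d$.*

*(a) For every data set with this linear spectrum, and every bandwidth,*
$$\Lambda_k\le S_k+\frac{\mu_k}{2}(\Theta_k-1)_+ .$$

*(b) If $\Theta_k>1$, there are a data set of distinct points with this linear spectrum and a constant $\delta>0$ such that $\Lambda_k\ge S_k+\delta/\sigma^2$ for all sufficiently large $\sigma$.*

*Consequently, overshoot at rank $k$ is possible if and only if $\Theta_k>1$.*

**Notes**

1. The criterion does not involve $\mu_1,\dots,\mu_{k-1}$.
2. With $t=(\mu_{k+1}+\dots+\mu_d)/\mu_k$, we have $t/2\le\Theta_k\le t$. Overshoot is thus impossible for $t\le1$ and possible for $t>2$.
3. A spectrum that permits overshoot at some bandwidth also permits convergence to linear PCA from above.

*Proof of Theorem 2(a).* We bound the integrand $\mathcal I$ of Eq. 2 by Lemma 4, and then average by Lemma 2. Put $F=Ty=(p,q)$, and define
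$$B=T\big((I-M)\oplus0\big)T^*,\qquad\Gamma=(2-\kappa)(2I-\kappa M)^{-1},$$
$$R^2=x^T\Gamma x+F^TBF .$$
The $k\times k$ matrix $B$ satisfies $0\preceq B\preceq I$. It measures how much $T$ uses linear directions of variance below $\mu_k$. We will twice use the inequality
$$2-\kappa t\le(2-\kappa)(2-t)\qquad(0\le t\le1), \tag{5}$$
whose two sides differ by $2(1-\kappa)(1-t)$.

*Step 1: $|F|\le R$.* Let $D=(2I-M)^{1/2}\oplus I$. Then $F=(TD)(D^{-1}y)$ and $(TD)(TD)^*=I+B$. Therefore
$$F^T(I-B)F\le F^T(I+B)^{-1}F\le|D^{-1}y|^2 .$$
Eq. 1, the bound $r^2/2\le x^T(2I-M)^{-1}x$, and Eq. 5 give in turn
$$|D^{-1}y|^2\le w^2\,x^T(2I-M)^{-1}x+\tfrac12v^2r^2\le x^T(2I-M)^{-1}x\le x^T\Gamma x .$$
Hence $|F|^2\le R^2$.

*Step 2: the radial coordinate.* Cauchy–Schwarz gives $r^4\le(x^T\Gamma x)(x^T\Gamma^{-1}x)$, so
$$r^2\le R^2\,\frac{2-\kappa m}{2-\kappa}.$$
By Eqs. 1 and 3,
$$c(1-w)\le\alpha R,\qquad\text{where }\ \alpha^2=\tfrac12\gamma v^2(2-\kappa m).$$
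This value of $\alpha$ meets the hypotheses of Lemma 4. First,
$$\alpha^2+\gamma\kappa(1-\nu)=\gamma(v^2+\kappa w^2)\le\gamma .$$
Second, Eq. 5 gives $\alpha^2\le\gamma(2-\kappa)\nu=c^2\nu/2$.

*Step 3: a pointwise quadratic bound.* Define the $k\times k$ matrices
$$W_0=\operatorname{diag}(1-\gamma,\dots,1-\gamma,\beta),\qquad W=W_0+\gamma B .$$
Lemma 4 with $P=|p|$ and $Q=|q|$, followed by Lemma 3, gives
$$\mathcal I\le\frac{F^TW_0F}{1-\nu}+\gamma R^2\le\frac{F^TWF}{1-\nu}+\gamma x^T\Gamma x=\langle z,Az\rangle+\gamma x^T\Gamma x, \tag{6}$$
where $A=C^*T^*WTC$ does not depend on the example.

*Step 4: the norm and trace of $A$.* The nonzero eigenvalues of $A$ are those of $W^{1/2}TCC^*T^*W^{1/2}$, and Lemma 3 gives $TCC^*T^*\preceq I-B$. They are therefore bounded, in order, by the eigenvalues of $W^{1/2}(I-B)W^{1/2}$. These are also the eigenvalues of
$$A'=(I-B)^{1/2}W(I-B)^{1/2}.$$
By Eq. 3, $W\preceq(1-\gamma)(I+B)$ and $W_0\succeq\gamma I$. The first inequality gives $A'\preceq(1-\gamma)(I-B^2)$. The second gives
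$$\operatorname{tr}A'=\operatorname{tr}W_0-\operatorname{tr}\big((W_0-\gamma I)B\big)-\gamma\operatorname{tr}B^2\le\operatorname{tr}W_0 .$$
Thus $\|A\|\le1-\gamma$ and $\operatorname{tr}A\le(k-1)(1-\gamma)+\beta$.

*Step 5: averaging.* Lemma 2, with $\hat x=M^{-1/2}x$ and $t=\mu_k$, yields
$$\mathbb E\langle z,Az\rangle\le(1-\gamma)(S_k-k\mu_k)+\mu_k\operatorname{tr}A\le(1-\gamma)S_{k-1}+\beta\mu_k .$$
The first $k$ diagonal entries of $\Gamma$ equal $1$. By Eq. 3,
$$\gamma\,\mathbb E\,x^T\Gamma x=\gamma S_k+\frac{c^2}{2}\sum_{l>k}\frac{\mu_l}{2-\kappa\mu_l/\mu_k}\le\gamma S_k+\frac{c^2}{2}\mu_k\Theta_k .$$
Average Eq. 6 and use $\beta+\gamma=1-c^2/2$. This gives
$$\Lambda_k\le S_k+\frac{c^2}{2}\,\mu_k(\Theta_k-1),$$
which proves (a). $\Box$

*Proof of Theorem 2(b).* For $j\le k$, the vectors $(x_j/\sqrt{N\mu_j})_{x\in X}$ are orthonormal and orthogonal to $\mathbf 1$. Ky Fan's principle gives
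$$\Lambda_k\ge\sum_{j\le k}\frac{\sigma_X^2}{\mu_j}\,\mathbb E\big[x_jx_j'K(x,x')\big].$$
Expand the kernel as
$$K(x,x')=1-\frac{|x-x'|^2}{2\sigma_X^2}+\frac{|x-x'|^4}{8\sigma_X^4}+O(\sigma_X^{-6}).$$
Terms of the expansion that depend on only one of $x,x'$ contribute nothing, since $\mathbb E\,x_j=0$. For a fixed data set we obtain
$$\Lambda_k\ge S_k+\frac1{\sigma_X^2}\sum_{j\le k}\Delta_j+O(\sigma_X^{-4}), \tag{7}$$
$$\Delta_j=\frac{(\mathbb E\,x_j|x|^2)^2}{4\mu_j}+\frac{\|\mathbb E\,x_j\,xx^T\|_F^2}{2\mu_j}-\mathbb E\,x_j^2|x|^2 .$$
It suffices to find a data set with $\sum_{j\le k}\Delta_j>0$.

Rescale so that $\mu_k=1$, and put $\tau_l=1/(2-\mu_l)$ for $l>k$. Then $\Theta_k=\sum_{l>k}\mu_l\tau_l$. For large $L$ and $L'$, consider the probability distribution with

- mass $1/(4k)$ at each of $\pm\sqrt{2k\mu_j}\,e_j$, for $j<k$;
- mass $1/L^2$ at $Le_k$;
- mass $\mu_l/(2L^2L'^2)$ at each of $L(\tau_le_k\pm L'e_l)$, for $l>k$;
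- the remaining mass at the origin.

All limits below are taken as $L\to\infty$ and then $L'\to\infty$. The mean is a multiple of $e_k$ of size $O(1/L)$. The covariance is diagonal, and its entries are the prescribed $\mu_l$ except for the $k$-th, which tends to $1$. Center the distribution and rescale its $k$-th coordinate to have variance $1$. These adjustments do not affect the limits
$$L^{-1}\,\mathbb E\,x_k\,xx^T\to\operatorname{diag}(0,\dots,0,1,\mu_{k+1}\tau_{k+1},\dots,\mu_d\tau_d),$$
$$L^{-1}\,\mathbb E\,x_k|x|^2\to1+\Theta_k,\qquad L^{-2}\,\mathbb E\,x_k^2|x|^2\to1+\sum_{l>k}\mu_l\tau_l^2 .$$
Since $\mu_l\tau_l^2-\frac12\mu_l^2\tau_l^2=\frac12\mu_l\tau_l$, it follows that
$$L^{-2}\Delta_k\to\frac{(1+\Theta_k)^2}{4}-\frac{1+\Theta_k}{2}=\frac{\Theta_k^2-1}{4}>0 .$$
For $j<k$ we have $\Delta_j\ge-\mathbb E\,x_j^2|x|^2$, and this lower bound stays bounded. Hence $\sum_{j\le k}\Delta_j>0$ for suitable $L$ and $L'$.

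Finally, approximate the masses by rationals, represent them by repeated points, and perturb the points to make them distinct. An affine map close to the identity restores the mean and covariance exactly. Each $\Delta_j$ is continuous in the moments of order at most four, so the sum remains positive. $\Box$

### 3.4 The size of the overshoot

For $r>0$ and $n\ge1$, define
$$a=\frac{(1-w)^2}{r^2},\qquad b=\frac{1-w^2}{r^2},$$
$$\Omega(n)=\sup_{r>0}\,(b+na)=\sup_{0<t<1}\frac{2t+(n-1)t^2}{-2\ln(1-t)},$$
where $t=1-w$. Note that $a+b=2(1-w)/r^2\le1$.

**Theorem 3.** *Let $n_k=(\mu_k+\dots+\mu_d)/\mu_k$. For every data set and bandwidth,*
$$\Lambda_k\le S_{k-1}+\mu_k\,\Omega(n_k).$$
*If $\mu_k=\dots=\mu_d$, the right side is the supremum of $\Lambda_k$ over all bandwidths and all data sets with the given linear spectrum.*

*Proof.* We first establish two monotonicity facts. Put $\varphi=a/(1-b)$, $h=r^2$ and $\chi(h)=h-1+e^{-h}$. Then
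$$1-\varphi=\frac{2\chi(h/2)}{\chi(h)},\qquad b(1-\varphi)=\frac{h\chi'(h)}{\chi(h)}\cdot\frac{2\chi(h/2)}{h^2}.$$
For $2\chi(h/2)/\chi(h)$, the ratio of derivatives is $1/(1+e^{-h/2})$, which increases from $1/2$. For $h\chi'(h)/\chi(h)$, it is $1+h/(e^h-1)$, which decreases. Also, $\chi(h)/h^2=\int_0^1(1-t)e^{-th}\,dt$ decreases. By the monotone l'Hôpital rule, $\varphi\le1/2$, and both $\varphi$ and $b(1-\varphi)$ decrease in $r$. Therefore
$$g(r):=1-b+\frac{s^2b}{1-c^2\varphi}=1-\frac{c^2b(1-\varphi)}{1-c^2\varphi}$$
is nondecreasing and at most $1$.

In the notation of Lemma 1, put $P=|p|/\sqrt b$, $Q=|q|/\sqrt b$ and $U^2=r^2-P^2$. All three are taken to be zero at $x=0$. The vector $y/\sqrt b$ has the form $x\otimes\eta$ with $|\eta|=1$. Hence $Q\le U$, and Lemma 2 gives
$$\mathbb EP^2\le S_{k-1},\qquad\mathbb E(P^2+Q^2)\le S_k . \tag{8}$$

Suppose that $\omega_1,\omega_2>0$ satisfy $a/\omega_1+b/\omega_2\le1$ for all $r>0$. We claim that
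$$\mathcal I=bP^2+\big(c\sqrt a\,r+s\sqrt b\,Q\big)^2\le P^2+\omega_1c^2U^2+\omega_2s^2Q^2 . \tag{9}$$

If $1-b\ge\omega_1c^2$, Cauchy–Schwarz bounds the squared sum by $\omega_1c^2r^2+\omega_2s^2Q^2$. Eq. 9 then follows from $r^2=P^2+U^2$.

If $1-b<\omega_1c^2$, Cauchy–Schwarz with weights $c^2\varphi$ and $1-c^2\varphi$ bounds the squared sum by $(1-b)r^2+s^2bQ^2/(1-c^2\varphi)$. Thus
$$\mathcal I\le P^2+(1-b)(U^2-Q^2)+g(r)Q^2,$$
and it suffices to show that $g(r)\le\omega_1c^2+\omega_2s^2$. This is immediate if $\omega_1c^2\ge1$. Otherwise, since $1-b$ increases from $0$ to $1$, there is $r_1>r$ with $1-b(r_1)=\omega_1c^2$. Then
$$g(r)\le g(r_1)=\omega_1c^2+\frac{s^2b(r_1)}{1-a(r_1)/\omega_1}\le\omega_1c^2+\omega_2s^2 .$$
This proves Eq. 9.

Now let $\omega=\sup_r(a\,\mathbb EU^2+b\,\mathbb EQ^2)$, where only the argument of $a$ and $b$ varies. Take $\omega_1=\omega/\mathbb EU^2$ and $\omega_2=\omega/\mathbb EQ^2$. Eq. 8 ensures that $\mathbb EU^2>0$. If $\mathbb EQ^2=0$, replace it by a positive number and let that number tend to zero. Averaging Eq. 9 gives
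$$\Lambda_k\le\mathbb EP^2+\omega=\sup_r\big[aS_d+b\,\mathbb E(P^2+Q^2)+(1-a-b)\,\mathbb EP^2\big].$$
All coefficients are nonnegative. By Eq. 8, the right side is at most $S_{k-1}+\mu_k\Omega(n_k)$.

For sharpness, choose radii $r_1,\dots,r_d>0$. Place mass $\epsilon\mu_j/r_j^2$ at $r_je_j$ for each $j$, and the remaining mass at the origin. As $\epsilon\to0$, the covariance divided by $\epsilon$ tends to $\operatorname{diag}(\mu_j)$. The nonzero limits of the kernel eigenvalues divided by $\epsilon$ are the eigenvalues of the Gram matrix of the vectors $\sqrt{\mu_j}\,(\Phi(r_je_j)-\Phi(0))/r_j$. This matrix is
$$\operatorname{diag}\big(\mu_jb(r_j)\big)+uu^T,\qquad u_j=\sqrt{\mu_ja(r_j)} .$$

Let $r_j\to0$ for $j<k$, and set $r_j=r$ for $j\ge k$. When $\mu_k=\dots=\mu_d$, the limiting eigenvalues include $\mu_1,\dots,\mu_{k-1}$ and $\mu_k(b(r)+n_ka(r))$. Dilate the data and the bandwidth by $\epsilon^{-1/2}$, and pass to distinct points with the exact spectrum as in Theorem 2(b). Optimizing over $r$ completes the proof. $\Box$

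**Corollary 2.** *Overshoot at rank $k$ occurs for some data set in $\mathbb R^d$ if and only if $k\le d-2$. Over all data sets in $\mathbb R^d$ and all bandwidths,*
$$\sup\frac{\lambda_1}{\mu_1}=\Omega(d).$$

*Proof.* The largest possible value of $\Theta_k$ is $d-k$, so Theorem 2 gives the first claim. The second follows from Theorem 3, since $\Omega$ is nondecreasing and $n_1\le d$, with equality for isotropic data. $\Box$

### 3.5 The role of eccentricity

**Theorem 4.** *For every data set, every bandwidth and every $j\le d$,*
$$\lambda_j\ge\Big(1-\frac34\frac{\rho^2}{\sigma^2}\Big)\mu_j .$$
*Hence, if $\Theta_k\le1$,*
$$1-\frac34\frac{\rho^2}{\sigma^2}\le\frac{\Lambda_k}{S_k}\le1 .$$

*Proof.* We may assume that the factor in parentheses is positive. For a unit vector $e$, put $\ell=e\cdot x$ and $\ell'=e\cdot x'$. The kernel
$$K(x,x')e^{-\ell\ell'}=w(x)w(x')e^{x\cdot x'-\ell\ell'}$$
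is PSD, because its exponent is the inner product of the components orthogonal to $e$. Therefore
$$\mathbb E[\ell\ell'K]\ge\mathbb E\big[\ell\ell'(1-e^{-\ell\ell'})K\big]=\mathbb E\Big[\ell^2\ell'^2\int_0^1e^{-t\ell\ell'-|x-x'|^2/2}\,dt\Big].$$

Let $\mathbb E_*$ be the average with weights proportional to $\ell^2$, and let $V=\frac12\mathbb E_*|x-x'|^2$ be the corresponding total variance. Since $e^{-u}\ge1-u$,
$$\mathbb E[\ell\ell'K]\ge(\mathbb E\ell^2)^2\Big(1-\tfrac12(\mathbb E_*\ell)^2-V\Big).$$
The data have mean zero and diameter $\rho/\sigma$. Hence
$$V\le\frac{\rho^2}{2\sigma^2},\qquad(\mathbb E_*\ell)^2+V\le\mathbb E_*|x|^2\le\frac{\rho^2}{\sigma^2}.$$
Averaging these inequalities gives $\frac12(\mathbb E_*\ell)^2+V\le\frac34\rho^2/\sigma^2$.

The Rayleigh quotient of $HKH/N$ at $(e\cdot x)_{x\in X}$ is therefore at least $(1-\frac34\rho^2/\sigma^2)\,\mathbb E\ell^2$. For $e\in\operatorname{span}(e_1,\dots,e_j)$ we have $\mathbb E\ell^2\ge\mu_j$, so the minimax principle gives the first claim. Theorem 2 then gives the second. $\Box$

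### 3.6 Other radial kernels

By Schoenberg's theorem [13], the continuous radial kernels that are PSD in every dimension are the scale mixtures of Gaussians.

**Corollary 3.** *Replace the Gaussian kernel by*
$$K(x,x')=\int_0^\infty\exp\Big(-\frac{t|x-x'|^2}{2\sigma_X^2}\Big)\,d\pi(t),$$
*where $\pi$ is a probability measure with mean $1$. The upper bounds of Theorems 2(a) and 3 remain valid. If $\int t^2\,d\pi<\infty$, so does Theorem 2(b), and overshoot is again possible exactly when $\Theta_k>1$.*

*Proof.* The matrix $\sigma_X^2HKH/N$ is the average, under the probability measure $t\,d\pi(t)$, of the scaled Gaussian matrices with bandwidths $\sigma_X/\sqrt t$. The sum of the top $k$ eigenvalues is a convex function of the matrix, which gives the upper bounds. With a finite second moment, Eq. 7 holds with each $\Delta_j$ multiplied by $\int t^2\,d\pi$ and with remainder $o(\sigma_X^{-2})$. The data set from Theorem 2(b) therefore still overshoots. $\Box$

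## 4 Examples

The values in this section are evaluations of the formulas above.

### 4.1 Sample spectra

The table shows that the total tail variance does not decide whether the top eigenvalue can overshoot.

| Linear spectrum | $\sum_{l>1}\mu_l$ | $\Theta_1$ | $\lambda_1>\mu_1$ possible? |
|---|---|---|---|
| $1,\ 1$ | $1$ | $1$ | no |
| $1,\ 0.9,\ 0.4$ | $1.3$ | $1.068$ | yes |
| $1,\ 2/3,\ 2/3$ | $1.333$ | $1$ | no |
| $1,\ 0.7,\ 0.7$ | $1.4$ | $1.077$ | yes |
| $1$, then $0.15$ twelve times | $1.8$ | $0.973$ | no |

Moderate geometric decay excludes overshoot at all ranks. If $\mu_{l+1}\le0.6\,\mu_l$ for every $l$, then
$$\Theta_k\le\sum_{j\ge1}\frac{0.6^j}{2-0.6^j}\le\frac{0.6}{1.4}+\frac{0.36}{1.64}+\frac{0.54}{1.784}<1 .$$

### 4.2 Worst-case constants

The constants in Corollary 2 are $\Omega(1)=\Omega(2)=1$, $\Omega(3)\approx1.097$, $\Omega(4)\approx1.263$ and $\Omega(10)\approx2.431$. As $d\to\infty$,
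$$\frac{\Omega(d)}{d}\to\sup_{r>0}\frac{(1-e^{-r^2/2})^2}{r^2}\approx0.2036 .$$

### 4.3 Large overshoot at low eccentricity

Let $X$ consist of the $2d$ points $\pm e_l$ and $d$ copies of the origin. Then $d_X=1$, $\rho=2$ and $\mu_1=2/(3d)$. The radial coordinate equals $1$ on one third of the examples and $e^{-1/(2\sigma^2)}$ on the rest. Its variance alone gives
$$\frac{\lambda_1}{\mu_1}\ge\frac{d\,\sigma^2}{3}\Big(1-e^{-1/(2\sigma^2)}\Big)^2 .$$
For each fixed $\sigma$, this is unbounded in $d$. Thus no function of $\rho$ and $\sigma$ bounds the relative error over all data sets, even for the top eigenvalue. This is consistent with Theorem 1, in which the data set is fixed.

## 5 Conclusions

For a given linear spectrum, scaled Gaussian kernel PCA can capture more variance than linear PCA in its top $k$ components exactly when $\Theta_k>1$. The excess comes from a single radial coordinate of the feature map. It requires at least two discarded linear dimensions, and its worst-case size for the top eigenvalue is the factor $\Omega(d)$. When $\Theta_k\le1$, the captured variance approaches its linear value from below, with a relative error controlled by $\rho/\sigma$ alone.

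## 6 Future Work

Theorem 3 gives the exact supremum of $\Lambda_k$ when $\mu_k=\dots=\mu_d$. For other spectra with $\Theta_k>1$, we have shown that overshoot occurs and bounded it, but have not determined its exact size. The examples in Theorem 2(b) rely on rare, distant points. It would be useful to know how the threshold changes when eccentricity is bounded in advance.
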